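\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Model Selection of One-Dimensional Gaussian Mixture Models\\ via Lagrange Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liu and Zhang on the order of a
one-dimensional Gaussian location mixture: distinguishing $k$ components at
separation $\Delta$ from $k-1$ components takes $\Theta(\Delta^{-(4k-4)})$
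samples, and Fourier singular-value thresholding attains this rate. Both
directions come from Lagrange interpolation at the means, and both lead to the
same number $h$, given in terms of the weights and means by
$h^{-1}=\sum_i w_i^{-1}\prod_{j\ne i}(\mu_i-\mu_j)^{-2}$. For the lower bound,
one interpolating polynomial produces the competing mixture, and Rolle's theorem
gives the difference of the two densities. No theory of orthogonal polynomials,
Hermite series or expansion of the likelihood ratio is needed. The proof allows
arbitrary weights and keeps or improves the original constants. It also shows
that, for fixed $k$ and bounded means, every mixture has sample complexity
$\Theta(h^{-2}\log(1/\delta))$ at error level $\delta$. In particular, the
exponent $4(m-1)$ for a cluster of $m$ components is optimal.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Gaussian mixture models; model-order selection;
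Lagrange interpolation; sample complexity.

\section{Introduction}
A Gaussian mixture model (GMM) describes a population made up of several normally
distributed groups. The number of groups is called the model order. It is hard to
determine when the group means are close together, because a mixture with fewer
groups can then have nearly the same density.

A classical approach reads the order from matrices of ordinary or trigonometric
moments (see \cite{lindsay,dacunha}). Moments also explain the limits of
estimation. Heinrich and Kahn \cite{heinrich} and Wu and Yang \cite{wuyang} used
pairs of mixing distributions with many equal moments to find the minimax rates
under Wasserstein loss.

For the order itself, Liu and Zhang \cite{liuzhang} proved that testing $k$
components at separation $\Delta$ against $k-1$ components has sample complexity
$\Theta(\Delta^{-(4k-4)})$. Their lower bound takes a competitor from the theory of
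Gaussian quadrature, expands both densities in Hermite series, and then expands
the likelihood ratio and its logarithm. The remainders must be controlled under
the integral sign. Their upper bound thresholds the singular values of a Hankel
matrix, as in line spectral estimation \cite{crl}, and relies on Gautschi's
estimate for inverse Vandermonde matrices \cite{gautschi62}.

The shortest route to the lower bound previously known to us replaces the
expansion of the likelihood ratio by \cite[Lemma~9]{wuyang}. That lemma bounds the
$\chi^2$-divergence by a series of squared moment differences; see \cite{mawuyang}
for its use with quadrature. This route still needs the quadrature theorem, the
Hermite series and an estimate for all higher moments.

More recently, the multidimensional problem was studied by Liu and Zhang
\cite{liuzhang2} and by Gassiat and Naulet \cite{gn}. The latter work allows
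unbounded means and determines the dependence on the weights and, up to a factor
$e^{O(k)}$, on the order. Its lower bound uses a pair of mixtures built on the
zeros of discrete Chebyshev polynomials, and its estimator uses a Toeplitz
operator with a Gaussian design. Our aim is to prove the one-dimensional theorem
of \cite{liuzhang}, for every weight vector and for the original estimator, with
as little machinery as possible.

\subsection{Problem Setting and Main Contributions}
We observe independent samples $X_1,\dots,X_n$ from
\begin{equation}\label{eqn:model}
    P=\sum_{i=1}^k w_i\,\mathcal N(\mu_i,\sigma^2),
    \qquad \mu_1<\dots<\mu_k,\qquad w_i>0,\qquad \sum_{i=1}^k w_i=1,
\end{equation}
where $\sigma$ is known and, unless stated otherwise, $k\ge2$. Let $\Delta>0$ be a
lower bound on the gaps $\mu_{i+1}-\mu_i$, and $w_{\min}>0$ a lower bound on the
weights. Define
\begin{equation}\label{eqn:h}
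    N=2k-2,\qquad
    d_i=\prod_{j\ne i}(\mu_i-\mu_j),\qquad
    h=\Biggl(\sum_{i=1}^k\frac1{w_id_i^2}\Biggr)^{-1}.
\end{equation}
The separation enters the main theorem only through the elementary bounds
\begin{equation}\label{eqn:h-bounds}
    \frac1k\min_i w_id_i^2\le h\le\min_i w_id_i^2,
    \qquad
    |d_i|\ge(i-1)!\,(k-i)!\,\Delta^{k-1}.
\end{equation}
The last one is an equality when all gaps equal $\Delta$.

Our contributions are the following.
\begin{itemize}
    \item We derive the minimax lower bound \cite[Theorem~2.7]{liuzhang} from one
    pointwise identity. For $\sigma=1$, there is a $(k-1)$-component mixture whose
    density differs from that of $P$ by $h/N!$ times an $N$-th derivative of the
    Gaussian density. Its means are the roots of the polynomial that interpolates
    the values $h/(w_id_i)$ at the points $\mu_i$. The existence of this mixture,
    the positivity of its weights and the identity are proved together in one
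    paragraph.

    \item We derive the thresholding guarantee
    \cite[Theorem~3.2 and Corollary~3.3]{liuzhang} from the same number $h$.
    Neither argument depends on how the means are arranged. Single collisions and
    larger clusters therefore need no separate proofs, and the two bounds match
    for each mixture.
\end{itemize}

The ingredients are classical. The identity in Proposition~\ref{prop:identity} is
Markov's remainder formula for Gaussian quadrature (see \cite{gautschi04}) in the
case of a measure with $k$ atoms. Our proof of it reads backwards a formula that de
Boor and Golub \cite{deboor} use to obtain weights from two interlacing sets of
nodes. Bounding a smallest singular value through Lagrange polynomials is a known
method \cite{gautschi62,liliao,kunis}, and Proposition~\ref{prop:signal} is a
finite Hankel counterpart of \cite[Proposition~1]{gn}. The main savings here come
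from applying the remainder formula directly to the densities and from using $h$
in both directions.

\subsection{Paper Organization and Notations}
Section~\ref{sec:lower} treats the lower bound and Section~\ref{sec:upper} the
upper bound. The main theorem consists of Theorem~\ref{thm:lower},
Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}.
Section~\ref{sec:limits} discusses limitations. Proofs not given in the text are
in Appendix~\ref{app:proofs}.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution
function, $\iota$ for the imaginary unit, $\norm{\cdot}_F$ for the Frobenius norm,
and $s_1\ge s_2\ge\cdots$ for singular values. We use the following textbook facts.
\begin{enumerate}
    \item[(F1)] (Two-point bounds, \cite[Chapter~2]{tsybakov}.) For every test
    $\psi$ based on $n$ samples, the sum of errors
    $\E_{Q^{\otimes n}}[\psi]+\E_{P^{\otimes n}}[1-\psi]$ is at least
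    $1-\sqrt{n\KL(P\|Q)/2}$, and also at least $\frac12e^{-n\KL(P\|Q)}$.
    \item[(F2)] (Bounded differences, \cite{mcdiarmid}.) If a function $F$ of $n$
    independent variables changes by at most $c$ when one of them is changed, then
    $F\le\E[F]+c\sqrt{(n/2)\log(1/\delta)}$ with probability at least $1-\delta$.
    \item[(F3)] (Min--max principle.) For complex matrices of compatible sizes,
    $|s_j(H)-s_j(Y)|\le\norm{H-Y}_F$ and
    $s_j(AYA^{\mathrm T})\le\norm{A}_F^2\,s_j(Y)$.
\end{enumerate}

\section{Lower Bounds of Sample Complexity}
\label{sec:lower}
In this section we rescale the data so that $\sigma=1$.

\subsection{A Competing GMM with \texorpdfstring{$k-1$}{k-1} Components}

\begin{proposition}\label{prop:identity}
    There are points $b_j\in(\mu_j,\mu_{j+1})$ and weights $v_j>0$,
    $1\le j\le k-1$, with $\sum_jv_j=1$, such that every real function
    $g\in C^N(\R)$ satisfies
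    \begin{equation}\label{eqn:identity}
        \sum_{i=1}^k w_i\,g(\mu_i)-\sum_{j=1}^{k-1}v_j\,g(b_j)
        =h\,\frac{g^{(N)}(\xi)}{N!}
        \qquad\text{for some }\xi\in[\mu_1,\mu_k].
    \end{equation}
\end{proposition}

Let $Q=\sum_jv_j\,\mathcal N(b_j,1)$, and let $p$ and $q$ be the densities of $P$
and $Q$. Since $N$ is even, the choice $g(t)=\varphi(x-t)$ gives
\begin{equation}\label{eqn:density}
    p(x)-q(x)=\frac{h}{N!}\,\varphi^{(N)}(x-\xi_x),
    \qquad \xi_x\in[\mu_1,\mu_k].
\end{equation}
All the cancellation between the two mixtures is contained in the factor $h$, so
crude bounds suffice for what remains.

\begin{proposition}\label{prop:kl}
    If all $\mu_i$ lie in $[-R,R]$, then $\KL(P\|Q)\le C_k(R)\,h^2$, where
    \[
        C_k(R)=\frac1{2(N!)^2}\int_\R
        \frac{\max_{|t|\le R}\varphi^{(N)}(x-t)^2}{\min_{|t|\le R}\varphi(x-t)}\,dx.
    \]
    This constant is finite for every $R$ and tends to $1/(2\cdot N!)$ as
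    $R\to0$.
\end{proposition}

\subsection{A Minimax Lower Bound for \texorpdfstring{$k$}{k}-Component GMMs}
Let $\mathcal Q^{(k-1)}$ be the class of all unit-variance GMMs with $k-1$
components. Let $\mathcal P_\Delta^{(k)}$ be the class of mixtures
\eqref{eqn:model} with means in $[-R,R]$, gaps at least $\Delta$ and weights at
least $w_{\min}$. The minimax testing risk is
\[
    \mathcal R_n^{(k)}(\Delta)=\inf_{\psi:\R^n\to\{0,1\}}\Bigl[
    \sup_{Q\in\mathcal Q^{(k-1)}}\E_{Q^{\otimes n}}[\psi]
    +\sup_{P\in\mathcal P_\Delta^{(k)}}\E_{P^{\otimes n}}[1-\psi]\Bigr].
\]

\begin{theorem}[Minimax lower bound]\label{thm:lower}
    Fix $k\ge2$ and weights $w_1,\dots,w_k\ge w_{\min}$ summing to one. Let
    $P_\Delta$ have these weights and the means $\mu_i=(i-\frac{k+1}2)\Delta$, and
    let $Q_\Delta$ be its competitor from Proposition~\ref{prop:identity}. Set
    \[
        \kappa_{k,w}=\frac1{2\,(2k-2)!}
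        \Biggl(\sum_{i=1}^k\frac1{w_i\,[(i-1)!\,(k-i)!]^2}\Biggr)^{-2}.
    \]
    For each $\varepsilon>0$ there is $\Delta_0>0$ such that, for all
    $0<\Delta\le\Delta_0$, $R\ge\frac{k-1}2\Delta$ and $n\ge1$,
    \begin{equation}\label{eqn:lower}
        \mathcal R_n^{(k)}(\Delta)
        \ge1-\sqrt{\tfrac n2\KL(P_\Delta\|Q_\Delta)}
        \ge1-\sqrt{\tfrac{(1+\varepsilon)\kappa_{k,w}}2}\,\Delta^{2k-2}\sqrt n.
    \end{equation}
    Hence, for $\eta\in(0,1)$, the risk is at least $\eta$ as long as
    \[
        n\le\frac{2(1-\eta)^2}{(1+\varepsilon)\,\kappa_{k,w}\,\Delta^{4k-4}}.
    \]
\end{theorem}

\begin{remark}[Comparison with the original statement]
    The pair and the constant are those of \cite[Theorem~2.7]{liuzhang}. By
    \eqref{eqn:identity}, the two mixing distributions have equal moments through
    order $N-1$. Only one $(k-1)$-point distribution can have these moments: the
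    difference of two would have at most $N$ atoms and annihilate all polynomials
    of degree below $N$, so it would vanish. Thus $Q_\Delta$ is the Gaussian
    quadrature mixture. Taking $g(t)=t^N$ shows that $h$ is the difference of the
    $N$-th moments, which identifies $\kappa_{k,w}$ with the constant in the
    original proof. For $k=2$ we get $\kappa_{2,w}=w_1^2w_2^2/4$, which gives
    \cite[Theorem~2.3]{liuzhang}.
\end{remark}

The next two remarks are not needed for the main theorem. They show that related
lower bounds also follow from \eqref{eqn:density}.

\begin{remark}[Dependence on the order]
    Let $R\le\sqrt N$ and $S=2\sqrt N$. For complex $|z|\le S$, the ratio
    $|\varphi(x-z)|/\varphi(x)$ lies between $e^{-S|x|-S^2/2}$ and $e^{S|x|+S^2/2}$.
    Cauchy's estimate on circles of radius $\sqrt N$ therefore gives
    \[
        C_k(R)\le\tfrac12N^{-N}e^{3S^2/2}\int_\R e^{3S|x|}\varphi(x)\,dx
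        \le(e^{24}/N)^N.
    \]
    If $\sqrt k\,\Delta\le1$ and $\min_iw_i=w_{\min}$, this applies to $P_\Delta$,
    for which $h\le w_{\min}(k\Delta)^N$. Since $N\ge k$, we obtain
    $\KL(P_\Delta\|Q_\Delta)\le w_{\min}^2(e^{12}\sqrt k\,\Delta)^{4k-4}$. Up to the
    value of the absolute constant, this is the error exponent in the lower bound
    of \cite{gn}.
\end{remark}

\begin{remark}[The likelihood-based criterion]
    For the pair in Theorem~\ref{thm:lower}, write $U=\log(p/q)=(p-q)/\theta$, with
    $\theta(x)$ between $p(x)$ and $q(x)$. By \eqref{eqn:density}, as $\Delta\to0$
    the function $U/h$ tends pointwise to $\varphi^{(N)}/(N!\,\varphi)$ and is
    bounded by a fixed polynomial times $e^{2|x|}$. Dominated convergence gives
    $\E[U^2]\sim h^2/N!$ and $\E|U|^3=O(h^3)$ under $P_\Delta$, while
    $\E[U]=O(h^2)$ by Proposition~\ref{prop:kl}. For small $\Delta$, the
    Berry--Esseen inequality then yields
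    $\mathbb P(\sum_jU(X_j)\le0)\ge\Phi(-c\sqrt n\,h)-c/\sqrt n$ with $c$
    independent of $n$ and $\Delta$. The right side is at least $\delta$ when
    $n\ge(c/\delta)^2$ and $c\sqrt n\,h\le-\Phi^{-1}(2\delta)$. This is
    \cite[Theorem~2.5]{liuzhang}.
\end{remark}

\section{Model Selection Based on Fourier Data}
\label{sec:upper}
We recall the estimator of \cite{liuzhang}. Fix a cutoff frequency $f>0$, an
integer $L\ge1$ and a noise threshold $\epsilon>0$. With $t_r=-f+rf/L$ for
$0\le r\le2L$, put
\[
    y_n(t)=\frac{e^{\sigma^2t^2/2}}n\sum_{j=1}^ne^{\iota tX_j},\qquad
    H=\bigl[y_n(t_{a+b})\bigr]_{a,b=0}^L,\qquad
    \widehat k=\#\{j:s_j(H)>(L+1)\epsilon\}.
\]
Since $\E[y_n(t)]=\sum_iw_ie^{\iota t\mu_i}$, the matrix $Y=\E[H]$ has entries
\begin{equation}\label{eqn:Y}
    Y_{ab}=\sum_{i=1}^kw_ie^{-\iota f\mu_i}z_i^az_i^b,
    \qquad z_i=e^{\iota f\mu_i/L}.
\end{equation}
In particular, its rank is at most $k$.

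\subsection{Thresholding and Upper Bound on Sample Complexity}
To detect all $k$ components we assume
\begin{equation}\label{eqn:grid}
    L\ge k-1,\qquad f(\mu_k-\mu_1)\le\pi L.
\end{equation}
Both conditions follow from the hypotheses $L\ge k$ and
$|\mu_i|\le(k-1)\pi/(2f)$ of \cite{liuzhang}.

\begin{proposition}\label{prop:signal}
    Under \eqref{eqn:grid}, we have $s_k(Y)\ge\bigl(\frac f{\pi L}\bigr)^Nh$.
\end{proposition}

\begin{theorem}[Thresholding]\label{thm:upper}
    Let $\delta\in(0,1)$ and
    \begin{equation}\label{eqn:n}
        n\ge\frac{4e^{\sigma^2f^2}}{\epsilon^2}\log\frac2\delta.
    \end{equation}
    For a mixture of any order $k\ge1$, with probability at least $1-\delta$ we
    have $s_j(H)<(L+1)\epsilon$ for all $j>k$. If, in addition, \eqref{eqn:grid}
    holds and
    \begin{equation}\label{eqn:eps}
        \epsilon\le\frac h{2(L+1)}\Bigl(\frac f{\pi L}\Bigr)^N,
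    \end{equation}
    then on the same event $s_k(H)>(L+1)\epsilon$, and so $\widehat k=k$.
\end{theorem}

Let $\zeta(k)=\min_i(i-1)!\,(k-i)!=\lfloor\frac{k-1}2\rfloor!\,\lceil\frac{k-1}2\rceil!$.
By \eqref{eqn:h-bounds},
\begin{equation}\label{eqn:worst}
    h\ge\frac{w_{\min}\,\zeta(k)^2\Delta^{2k-2}}k.
\end{equation}
Hence every threshold allowed in \cite[Theorem~3.2]{liuzhang} satisfies
\eqref{eqn:eps}. That theorem follows, with its factor $\log(4(2L+1)/\delta)$
reduced to $\log(2/\delta)$.

\begin{corollary}\label{cor:upper}
    Assume \eqref{eqn:grid}, and let
    \[
        \epsilon=\frac{w_{\min}\zeta(k)^2(f\Delta)^{2k-2}}{4k(\pi L)^{2k-2}(L+1)},
        \qquad
        n\ge\frac{64k^2(\pi L)^{4k-4}(L+1)^2e^{\sigma^2f^2}}
        {w_{\min}^2\zeta(k)^4(f\Delta)^{4k-4}}\log\frac2\delta.
    \]
    Then $\widehat k=k$ with probability at least $1-\delta$. If $\sigma=1$ and
    $2fR\le\pi L$, the same sample size gives
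    $\mathcal R_n^{(k)}(\Delta)\le2\delta$.
\end{corollary}

\begin{proof}
    The condition on $n$ is \eqref{eqn:n}, and \eqref{eqn:worst} gives
    \eqref{eqn:eps}. For the risk, use the test $\mathbf 1\{\widehat k\ge k\}$. The
    first part of Theorem~\ref{thm:upper} bounds its error on $\mathcal Q^{(k-1)}$,
    and the second part bounds its error on $\mathcal P_\Delta^{(k)}$.
\end{proof}

Together with Theorem~\ref{thm:lower}, this shows that the minimax separation
exponent is $4k-4$.

\subsection{Sample Complexity in the Non-Worst Case}
The two bounds can also be compared at a single mixture. Let $n^*(P,\delta)$ be the
least $n$ for which some test errs with probability at most $\delta$ under $P$ and
under every member of $\mathcal Q^{(k-1)}$.

\begin{corollary}\label{cor:instance}
    Let $\sigma=1$, $|\mu_i|\le R$ for all $i$, $L\ge k-1$, $2fR\le\pi L$ and
    $0<\delta\le1/8$. Then
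    \[
        \frac{\log(1/(4\delta))}{C_k(R)\,h^2}\le n^*(P,\delta)\le
        \left\lceil16(L+1)^2e^{f^2}\Bigl(\frac{\pi L}f\Bigr)^{2N}
        \frac{\log(2/\delta)}{h^2}\right\rceil.
    \]
\end{corollary}

\begin{proof}
    If such a test exists, (F1) and Proposition~\ref{prop:kl} give
    $2\delta\ge\frac12e^{-nC_k(R)h^2}$. For the upper bound, apply
    Theorem~\ref{thm:upper} to the test $\mathbf 1\{\widehat k\ge k\}$, with equality
    in \eqref{eqn:eps}.
\end{proof}

\paragraph{Colliding components.}
Suppose that $m\ge2$ of the means form a cluster with gaps at least $\Delta$, and
that every other pair of means is at distance at least $c_0/f\ge\Delta$. Then
$f^{k-1}|d_i|\ge c_0^{k-m}(f\Delta)^{m-1}$ for every $i$. By \eqref{eqn:h-bounds},
condition \eqref{eqn:eps} holds whenever
\[
    \epsilon\le\frac{w_{\min}\,c_0^{2(k-m)}(f\Delta)^{2(m-1)}}{2k(\pi L)^{2k-2}(L+1)}.
\]
Thus Theorem~\ref{thm:upper} contains the single-collision results
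\cite[Theorem~3.5 and Corollary~3.6]{liuzhang}, where $m=2$, and the sufficient
bound $O(\Delta^{-4(m-1)})$ for general $m$. Conversely, if the cluster has
diameter at most $c\Delta$, then \eqref{eqn:h-bounds} gives
$h\le(c\Delta)^{2(m-1)}(2R)^{2(k-m)}$. By Corollary~\ref{cor:instance},
$\Omega(\Delta^{-4(m-1)})$ samples are necessary. Liu and Zhang proved this
converse for $m=2$ and $m=k$.

\section{Limitations and Future Work}
\label{sec:limits}
First, the argument is one-dimensional and assumes a known common variance. The
construction of $Q$ uses the ordering of the real line, and we do not recover the
multidimensional results of \cite{liuzhang2,gn}. Our account of \cite{gn} follows
the overview in its first two sections; we have not compared our argument line by
line with its appendices.

Second, the two sides of Corollary~\ref{cor:instance} match only up to a factor
depending on $k$, $R$, $f$ and $L$. Finding the exact asymptotic constant would
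require a finer analysis. Finally, we have not studied the singular-value-ratio
rule or the MUSIC-based estimator, which \cite{liuzhang} evaluates numerically.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:identity}}
\begin{proof}
    We first recall the mean value theorem for divided differences. Let $\omega$ be
    a monic polynomial of degree $r+1$ with distinct real roots, and let $I$ be the
    polynomial of degree at most $r$ that agrees with $g$ at these roots. By
    Lagrange's formula, the coefficient of $x^r$ in $I$ is
    $\sum_{\omega(s)=0}g(s)/\omega'(s)$. By Rolle's theorem, $(g-I)^{(r)}$ vanishes
    at some $\xi$ between the extreme roots. Hence
    \begin{equation}\label{eqn:rolle}
        \sum_{\omega(s)=0}\frac{g(s)}{\omega'(s)}=\frac{g^{(r)}(\xi)}{r!}.
    \end{equation}

    Now let $B$ be the polynomial of degree at most $k-1$ with
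    \[
        B(\mu_i)=\frac h{w_id_i},\qquad i=1,\dots,k.
    \]
    Its coefficient of $x^{k-1}$ is $\sum_iB(\mu_i)/d_i=1$, by the definition of
    $h$. The $d_i$ alternate in sign, so $B$ has a root $b_j$ in each interval
    $(\mu_j,\mu_{j+1})$. Thus $\omega(x)=B(x)\prod_i(x-\mu_i)$ is monic of degree
    $N+1$, with the simple roots $\mu_1<b_1<\mu_2<\dots<b_{k-1}<\mu_k$. At the
    means,
    \[
        \frac h{\omega'(\mu_i)}=\frac h{B(\mu_i)\,d_i}=w_i>0.
    \]
    The sign of $\omega'$ alternates from one root to the next, so
    $v_j:=-h/\omega'(b_j)$ is positive. Multiplying \eqref{eqn:rolle} by $h$ gives
    \eqref{eqn:identity}, and taking $g=1$ gives $\sum_jv_j=1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:kl}}
\begin{proof}
    The function $u\mapsto u\log(u/q)-u+q$ and its derivative vanish at $u=q$, and
    its second derivative is $1/u$. Therefore, at every $x$,
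    \[
        p\log\frac pq-p+q\le\frac{(p-q)^2}{2\min(p,q)}.
    \]
    The left side integrates to $\KL(P\|Q)$. On the right, $p-q$ is given by
    \eqref{eqn:density}. Both $p(x)$ and $q(x)$ are averages of values
    $\varphi(x-t)$ with $|t|\le R$, so both are at least
    $\min_{|t|\le R}\varphi(x-t)$. This proves $\KL(P\|Q)\le C_k(R)h^2$.

    Write $\varphi^{(N)}=G\varphi$, where $G$ is a monic polynomial of degree $N$.
    Since $\varphi(x-t)=\varphi(x)e^{xt-t^2/2}$, the integrand in $C_k(R)$ is at most
    a polynomial times $e^{3R|x|}\varphi(x)$, and so it is integrable. As
    $R\downarrow0$ it decreases to $(\varphi^{(N)})^2/\varphi=G\varphi^{(N)}$.
    Integrating by parts $N$ times gives
    $\int G\varphi^{(N)}=\int G^{(N)}\varphi=N!$. Hence $C_k(R)\to1/(2\cdot N!)$ by
    dominated convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
    We have $P_\Delta\in\mathcal P_\Delta^{(k)}$ and
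    $Q_\Delta\in\mathcal Q^{(k-1)}$, so the first inequality in \eqref{eqn:lower} is
    (F1). Here $|d_i|=(i-1)!\,(k-i)!\,\Delta^{k-1}$, so
    $h^2/(2\cdot N!)=\kappa_{k,w}\Delta^{4k-4}$. Proposition~\ref{prop:kl}, applied
    with the radius $(k-1)\Delta/2$, now gives
    $\KL(P_\Delta\|Q_\Delta)\le(1+\varepsilon)\kappa_{k,w}\Delta^{4k-4}$ for all
    small $\Delta$. This is the second inequality, and solving for $n$ gives the
    last assertion.
\end{proof}

\subsection{Proof of Proposition \ref{prop:signal}}
\begin{proof}
    By \eqref{eqn:grid} and the bound $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, we
    have $|z_i-z_j|\ge\frac{2f}{\pi L}|\mu_i-\mu_j|$. On the unit circle
    $|z-z_j|\le2$, so the Lagrange polynomials satisfy
    \[
        \ell_i(z):=\prod_{j\ne i}\frac{z-z_j}{z_i-z_j},\qquad
        |\ell_i(z)|\le\frac{(\pi L/f)^{k-1}}{|d_i|}\quad\text{for }|z|=1.
    \]
    Let $A$ be the $k\times(L+1)$ matrix whose $i$-th row lists the coefficients of
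    $1,z,\dots,z^L$ in $\ell_i/\sqrt{w_i}$. By Parseval's identity,
    \[
        \norm A_F^2\le\sum_{i=1}^k\frac{(\pi L/f)^N}{w_id_i^2}=\frac{(\pi L/f)^N}h.
    \]
    Since $\ell_i(z_j)=\mathbf 1\{i=j\}$, formula \eqref{eqn:Y} shows that
    $AYA^{\mathrm T}=\operatorname{diag}(e^{-\iota f\mu_1},\dots,e^{-\iota f\mu_k})$,
    a unitary matrix. By (F3), $1\le\norm A_F^2\,s_k(Y)$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
    The matrix $H$ is the average of $n$ independent matrices with mean $Y$, each of
    Frobenius norm at most $M=(L+1)e^{\sigma^2f^2/2}$. Hence $F=\norm{H-Y}_F$
    satisfies $\E[F^2]\le M^2/n$, and changing one sample changes $F$ by at most
    $2M/n$. By (F2), with probability at least $1-\delta$,
    \[
        F\le\frac M{\sqrt n}\Bigl(1+\sqrt{2\log(1/\delta)}\Bigr)
        <\frac M{\sqrt n}\sqrt{4\log(2/\delta)}\le(L+1)\epsilon.
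    \]
    The middle step uses $(1+a)^2\le2+2a^2$ and $2<4\log2$, and the last step is
    \eqref{eqn:n}. By (F3), each $s_j(H)$ then differs from $s_j(Y)$ by less than
    $(L+1)\epsilon$. We have $s_j(Y)=0$ for $j>k$, which gives the first assertion.
    Under \eqref{eqn:grid} and \eqref{eqn:eps}, Proposition~\ref{prop:signal} gives
    $s_k(Y)\ge2(L+1)\epsilon$, and the second assertion follows.
\end{proof}

\end{document}
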